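\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{Correctly specified nonparametric mixtures\\ need not learn the number of components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian finite mixture model (FMM) with a misspecified component family can report ever more components as the sample grows. The natural remedy is to make the components nonparametric. We prove that this remedy can fail even when the model is correct and the number of components is identified. We study mixtures whose coordinates are independent within each component, with symmetric Dirichlet weights, i.i.d.\ priors on the marginal densities, and a component-count prior such as the geometric or Poisson. Under logistic Gaussian process priors of fixed scale and finite regularity, including Brownian and Mat\'ern priors, the count grows at least polynomially and all weights vanish, at \emph{every} truth whose marginals are positive and smoother than the prior. Under dyadic histogram priors with an exponentially tailed number of bins, the count diverges at every truth with positive Lipschitz marginals and a non-uniform coordinate. Under Dirichlet process mixtures of Gaussians, it diverges for simple single-population examples. In dimension at least three, if the true log-marginals are Brownian paths and a Brownian prior overstates their scale by any amount, the count is at least doubled. Finally, an explicit non-local prior restores consistency in all these settings when the true marginals are linearly independent.
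\end{abstract}

\section{Introduction}

Mixture models are often fitted in order to count something, such as cell types, ancestral populations or disease subtypes. A Bayesian analyst can place a prior on the number of components and report its posterior \citep{mh18}. When a parametric component family is exactly right, this posterior is consistent under general conditions \citep{nobile,guha,miller23}. But \citet{ccb} proved that the guarantee is fragile. If the data density lies in the Kullback--Leibler support of the prior and is not a finite mixture from a suitably regular component family, then every finite count loses all posterior mass.

That theorem suggests its own remedy: stop assuming a parametric shape, and give each component a prior that can approximate any density. Proposals in this spirit include components that are themselves mixtures \citep{malsiner,aragam}. \citet[Section~6]{ccb} point out that the asymptotic behavior of the component count in such models is unknown. So we ask: once the likelihood is no longer misspecified, does the posterior learn the number of components?

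The question is meaningful only if that number is identified. We therefore work in the standard identifiable nonparametric mixture, where coordinates are independent within each component and their marginal densities are unrestricted \citep{hallzhou,allman}. It is the nonparametric version of the diagonal Gaussian mixture in the experiments of \citet{ccb}. Spectral methods estimate its order consistently \citep{kwon}. For the Gaussian process priors below, Doob's theorem even shows that the posterior does so at almost every truth drawn from the prior.

We show that the answer is nevertheless no for three familiar kinds of prior: Gaussian processes, random histograms and Dirichlet process mixtures. For the first two, the failure occurs at essentially every smooth positive truth, whatever the number of true components and however well they are separated. For Gaussian processes it cannot be repaired by discarding small components, because all components become small. We also show that an arbitrarily small error in the scale of a Brownian prior at least doubles the count. Thus the sensitivity found by \citet{ccb} survives the passage to a nonparametric model, where it becomes a sensitivity to the prior. On the positive side, we give a fixed prior with dependent components that is consistent in all of these settings.

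Section~\ref{sec-main} states the main result, Section~\ref{sec-setup} makes its assumptions precise, and Section~\ref{sec-proof} proves it. Section~\ref{sec-ext} contains the results on prior scale, on Dirichlet process mixtures and on the remedy. Section~\ref{sec-related} reviews related work.

\textbf{What earlier results leave open.}
The proof of \citet{ccb} finds a neighborhood of the true density that contains no mixture with few components. No such neighborhood exists here, since the truth is itself such a mixture. Doob's theorem says nothing about any given truth. In finite dimensions its exceptional set is typically Lebesgue-null \citep{miller23}; here that set turns out to contain all smooth positive truths. Finally, the inconsistency theorems for Dirichlet process mixtures \citep{mh14} concern a prior with infinitely many components, whereas our prior gives positive mass to the correct count.

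\section{Main result}\label{sec-main}

Let $P$ be a prior on univariate densities and fix $\gamma>0$. The model for observations with $D$ coordinates is
\begin{equation}\label{eq-model}
K\sim\pi,\quad w\mid K\sim\mathrm{Dirichlet}_K(\gamma,\dots,\gamma),\quad
g_{id}\overset{\text{i.i.d.}}{\sim}P,\qquad
f(x)=\sum_{i=1}^K w_i\prod_{d=1}^D g_{id}(x_d).
\end{equation}
We write $\Pi$ for this prior. The data $X_{1:N}$ are i.i.d.\ from a density of the same form,
\begin{equation}\label{eq-truth}
f_0(x)=\sum_{j=1}^{k_0}p_j\prod_{d=1}^D g^0_{jd}(x_d),\qquad p_j>0,
\end{equation}
and we call the $g^0_{jd}$ the true marginals.

\begin{theorem}[Main result]\label{thm-main}
Let the data be generated from \eqref{eq-truth} on $[0,1]^D$, and let $\pi$ satisfy Assumption~\ref{as-pi}, as the geometric and shifted Poisson priors do.
\begin{enumerate}
\item[(a)] Suppose $P$ is a logistic Gaussian process prior of regularity $\alpha$, and the true marginals are positive and smoother than the prior (Assumption~\ref{as-gp}). Then there is $b>0$ such that
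\[
\Pi\Big(\max_i w_i<N^{-b}\,\Big|\,X_{1:N}\Big)\longrightarrow1
\quad\text{in $f_0$-probability}.
\]
In particular, $\Pi(K>N^b\mid X_{1:N})\to1$ in $f_0$-probability.
\item[(b)] Suppose $P$ is a dyadic histogram prior with an exponentially tailed number of bins, the true marginals are positive and Lipschitz, and some coordinate is not uniform under $f_0$ (Assumption~\ref{as-hist}). Then for every $k$,
\[
\Pi(K\le k\mid X_{1:N})\longrightarrow0\quad\text{in $f_0$-probability}.
\]
\end{enumerate}
\end{theorem}

The theorem holds for all $D$, $k_0$ and $\gamma$, and so covers the identifiable case described in Section~\ref{sec-notation}. The model is correctly specified in the sense usual in nonparametrics: $f_0$ lies in the KL support of the $k_0$-component submodel, and even satisfies the quantitative bound \eqref{eq-poly} below. Part (a) applies to the usual Gaussian processes of finite regularity.

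\begin{proposition}\label{prop-examples}
Assumption~\ref{as-gp} holds for Brownian motion whenever the true marginals are positive and H\"older of some order greater than $1/2$. For every $\alpha>0$, it holds for the Mat\'ern process and the released Riemann--Liouville process (defined in Appendix~\ref{app-examples}) whenever the true marginals are positive and infinitely differentiable.
\end{proposition}

The mechanism in (a) is that an average of $m$ independent Gaussian paths is $\sqrt m$ times smaller than a single path. Hence $m$ near-copies of a component match a smooth truth much more easily than one copy does. To reach accuracy $\eps$, the copies need to agree with one another only to within $\sqrt\eps$, and this costs far less prior mass than the averaging saves. In (b), a component of small weight can carry fine detail that would be expensive for a component of large weight.

\textbf{Extension: A slightly wrong prior scale.}
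Suppose the prior is Brownian, $D\ge3$, and the true log-marginals are independent Brownian paths multiplied by $s<1$. Theorem~\ref{thm-scale} shows that the posterior reports at least $\lceil s^{-2}\rceil k_0\ge2k_0$ components.

\textbf{Extension: Mixtures as components.}
Theorem~\ref{thm-dp} proves divergence when each marginal is a Dirichlet process mixture of Gaussians. It applies, for instance, to a single population with one uniform coordinate and the others standard normal.

\textbf{Extension: A consistent prior.}
Theorem~\ref{thm-fix} reweights \eqref{eq-model} by one explicit factor. The new posterior concentrates on $k_0$ under linear independence of the true marginals and a prior-mass condition.

\section{Precise setup and assumptions in Theorem~\ref{thm-main}}\label{sec-setup}

\subsection{Notation and setup}\label{sec-notation}

Suppose $D\ge3$ and, for each $d$, the densities $g^0_{1d},\dots,g^0_{k_0d}$ are linearly independent. Then the $k_0$-term representation \eqref{eq-truth} is unique up to labels \citep[Theorem~8]{allman}. No shorter representation exists, because $k_0$ is the rank of the joint density of the first two coordinates, viewed as a kernel. This is what we mean by identifiability. Longer representations do exist, since a marginal can be split in two.

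Under the Gaussian process priors below, the marginals in \eqref{eq-model} are almost surely linearly independent. For $D\ge2$, $K$ is then almost surely a function of $f$. So for fixed $\pi$, the martingale argument of \citet{doob} gives consistency for $K$ at $\Pi$-almost every truth.

For a set $\mathcal A$ of parameter values, put
\[
Z_N(\mathcal A)=\int_{\mathcal A}\prod_{n=1}^N\frac{f(X_n)}{f_0(X_n)}\,d\Pi ,
\]
and let $Z_N$ be the integral over all parameters. Then $\Pi(\mathcal A\mid X_{1:N})=Z_N(\mathcal A)/Z_N$. Fubini's theorem and Markov's inequality give
\begin{equation}\label{eq-markov}
Z_N(\mathcal A_N)=O_P\big(\Pi(\mathcal A_N)\big).
\end{equation}
We write $f^{(1)}$ for the marginal density of the first coordinate, $g(I)$ for $\int_Ig$, and $\|\cdot\|$ for the supremum norm. For a finite partition $\cP$, let $\|f-f_0\|_\cP=\sum_{I\in\cP}|f(I)-f_0(I)|$. Positive constants $c,C$ may change from line to line. They may depend on the prior and the truth, but not on $N$, which is always taken to be large.

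\subsection{Model assumptions}

The first assumption excludes only extremely light tails. It allows $\pi$ to vary with $N$, and so covers penalties such as $\pi(k)\propto N^{-Ck}$.

\begin{assumption}\label{as-pi}
There is $A\ge1$ such that $\pi(k)\ge\exp\{-A(k\log N)^A\}$ for all $k\ge1$ and $N\ge3$.
\end{assumption}

In the next assumption, (i) says that the process is no smoother than order $\alpha$, and (ii) says that it is no rougher. Condition (iii) says that the truth is smoother than the process.

\begin{assumption}\label{as-gp}
$P$ is the law of $e^W/\int_0^1e^W$, where $W$ is a centered Gaussian process with continuous paths and reproducing kernel Hilbert space $\HH$. For some $\alpha>0$ and $\rho<1/\alpha$:
\begin{enumerate}
\item[(i)] $W(x)=V(x)+\int_0^x\kappa(x-t)\,dB(t)$, where $B$ is Brownian motion, $V$ is an independent centered Gaussian process, $\kappa\in L^2(0,1)$, and $\kappa(t)\ge ct^{\alpha-1/2}$;
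\item[(ii)] $\Pr(\|W\|\le\eps)\ge\exp(-C\eps^{-1/\alpha})$ for $0<\eps\le1$;
\item[(iii)] for all $j,d$ and $0<\eps\le1$, there are $\theta\in\HH$ and $a\in\R$ with $\|\theta+a-\log g^0_{jd}\|\le\eps$ and $\|\theta\|_\HH^2\le C\eps^{-\rho}$.
\end{enumerate}
\end{assumption}

A Gaussian process prior has one fixed regularity. The histogram prior instead lets each marginal of each component choose its own resolution.

\begin{assumption}\label{as-hist}
A draw from $P$ has a level $L\in\{0,1,\dots\}$, with $e^{-C2^\ell}\le\Pr(L=\ell)\le Ce^{-c2^\ell}$. It is constant on each of $2^L$ equal bins, and the bin probabilities are $\mathrm{Dirichlet}(\beta,\dots,\beta)$ for a fixed $\beta>0$. The true marginals are positive and Lipschitz on $[0,1]$. After reordering the coordinates, $f_0^{(1)}$ is not constant.
\end{assumption}

\section{Proof of Theorem~\ref{thm-main}}\label{sec-proof}

Each part is proved in two steps. The first bounds $Z_N$ from below using mixtures with many components. The second shows that the mixtures to be excluded contribute much less. Bounds on Gaussian and Dirichlet probabilities are collected in Appendix~\ref{app-background}.

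\subsection{Three lemmas}

The first two lemmas are variants of standard tools \citep{ggv}.

\begin{lemma}\label{lem-evidence}
Suppose $a_N\to\infty$ and $\Pi(\KL(f_0,f)\le a_N/N)\ge e^{-a_N}$. If $Z_N(\mathcal A_N)=O_P(e^{-ta_N})$ for every fixed $t$, then $\Pi(\mathcal A_N\mid X_{1:N})\to0$ in $f_0$-probability.
\end{lemma}

\begin{proof}
We have $(\log(1/y))_+\le\log(1/y)+y$. So if $Y\ge0$, $\E Y\le1$ and $\E\log(1/Y)\le a$, then
\begin{equation}\label{eq-Y}
\Pr(Y<e^{-x})\le(a+1)/x\qquad(x>0).
\end{equation}
Let $\mathcal B$ be the KL neighborhood in the statement. By Jensen's inequality, \eqref{eq-Y} applies to $Y=Z_N(\mathcal B)/\Pi(\mathcal B)$ with $a=a_N$. Thus $Z_N\ge e^{-(t+1)a_N}$ with probability at least $1-2/t$. Apply the hypothesis with $t+2$, and then let $t\to\infty$.
\end{proof}

\begin{lemma}\label{lem-test}
Let $\cP$ and $\eps$ depend on $N$. If $N\eps^2\to\infty$ and $|\cP|\le N\eps^2/8$, then
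$Z_N(\|f-f_0\|_\cP>\eps)=O_P(e^{-N\eps^2/8})$.
\end{lemma}

\begin{proof}
Let $E$ be the event that every union $S$ of cells has empirical frequency below $f_0(S)+\eps/4$. By Hoeffding's inequality, $E^c$ has $f_0$-probability at most $2^{|\cP|}e^{-N\eps^2/8}\to0$. If $\|f-f_0\|_\cP>\eps$, some such $S$ has $f(S)>f_0(S)+\eps/2$, so $E$ has $f$-probability at most $e^{-N\eps^2/8}$. Hence $\E[1_EZ_N(\|f-f_0\|_\cP>\eps)]\le e^{-N\eps^2/8}$.
\end{proof}

The third lemma says that near-copies of a component mix to their average, up to second order. For continuous functions $\theta=(\theta_{jd})$, let $f_\theta$ be the mixture with weights $p_j$ and marginals proportional to $e^{\theta_{jd}}$.

\begin{lemma}\label{lem-average}
Let $u\in\R^m$ be a positive probability vector and $0<\delta\le1$. Suppose $f$ has $mk_0$ components, indexed by $(j,i)$, with marginals proportional to $\exp(\theta_{jd}+\xi_{jid})$. If
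\begin{equation}\label{eq-copies}
\|\xi_{jid}\|\le\delta,\qquad\Big\|\sum_iu_i\xi_{jid}\Big\|\le\delta^2,\qquad
\Big|\frac{w_{ji}}{p_ju_i}-1\Big|\le\delta^2
\end{equation}
for all indices, then $\|f/f_\theta-1\|\le C\delta^2$, where $C$ depends only on $D$.
\end{lemma}

\begin{proof}
Let $\psi_j$ and $\psi_{ji}$ be the component densities of $f_\theta$ and $f$, and put $\Xi_{ji}(x)=\sum_d\xi_{jid}(x_d)$. Uniformly in $x$,
\[
\frac{\psi_{ji}}{\psi_j}=\frac{e^{\Xi_{ji}}}{\int e^{\Xi_{ji}}\psi_j}=1+\Xi_{ji}-\int\Xi_{ji}\psi_j+O(\delta^2).
\]
Averaging with weights $u_i$ gives $1+O(\delta^2)$. The last condition in \eqref{eq-copies} finishes the proof.
\end{proof}

We use repeatedly that $\|f/f_0-1\|\le\eta\le1/2$ implies $\KL(f_0,f)\le\int(f_0-f)^2/f\le2\eta^2$.

\subsection{Gaussian process components}\label{sec-gp}

\textbf{Step 1: Many components fit cheaply.}
By increasing $\rho$, we may assume $\rho\ge1/(2\alpha)$. Put
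\[
r=\min\Big\{1,\frac{1/\alpha-\rho}2,\frac\rho{2A}\Big\},\qquad
q=\max\Big\{r+\rho,\frac{1-r/2}\alpha\Big\}<\frac1\alpha,
\]
and set $\eps=N^{-1/(2+q)}$ and $m=\lceil\eps^{-r}\rceil$. Choose $\theta_{jd}\in\HH$ as in Assumption~\ref{as-gp}(iii), so that $\|f_\theta/f_0-1\|\le C\eps$. Consider the event that $K=mk_0$ and \eqref{eq-copies} holds with $u_i=1/m$, $\delta=\sqrt\eps$ and $\xi_{jid}=W_{jid}-\theta_{jd}$. On this event $\KL(f_0,f)\le C\eps^2$.

For each $(j,d)$, the conditions on $(\xi_{jid})_{i\le m}$ define an intersection of closed symmetric convex sets. The average of $m$ independent copies of $W$ has the law of $W/\sqrt m$. By \eqref{eq-cm} and \eqref{eq-gci}, the conditions therefore hold with probability at least
\[
e^{-m\|\theta_{jd}\|^2_\HH/2}\,\Pr(\|W\|\le\sqrt\eps)^m\,\Pr(\|W\|\le\eps\sqrt m)
\ \ge\ \exp\big\{-Cm\eps^{-\rho}-C(\eps\sqrt m)^{-1/\alpha}\big\}.
\]
The condition on the weights has probability at least $(c\eps)^{mk_0}$ by Lemma~\ref{lem-dir}(a). Assumption~\ref{as-pi} gives $\pi(mk_0)\ge\exp(-C\eps^{-\rho})$. So the event has prior probability at least $\exp(-C\eps^{-q})$, and Lemma~\ref{lem-evidence} applies with
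\begin{equation}\label{eq-aN}
a_N=CN^{q/(2+q)},\qquad\text{where}\quad\frac q{2+q}<\frac1{2\alpha+1}.
\end{equation}

\textbf{Step 2: A component of large weight is expensive.}
Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_n$ of length $h=1/n$. Put $Y_l=\log\int_{I_l}e^W$, and let $\mathcal F_l$ be the completed $\sigma$-field generated by $V$ and $(B(t):t\le lh)$. Then $Y_l$ is $\mathcal F_l$-measurable. We claim that, for $l\ge2$ and any $\mathcal F_{l-2}$-measurable interval $J$,
\begin{equation}\label{eq-anti}
\Pr(Y_l\in J\mid\mathcal F_{l-2})\le C|J|n^\alpha .
\end{equation}
Let $\zeta$ be the increment of $B$ over $I_{l-1}$, divided by $\sqrt h$. For $x\in I_l$,
\[
\mu(x):=\E[\zeta W(x)]=h^{-1/2}\int_{I_{l-1}}\kappa(x-t)\,dt\ge ch^\alpha .
\]
The standard normal variable $\zeta$ is independent of $\mathcal F_{l-2}$ and $(W-\zeta\mu)|_{I_l}$ jointly. Given these, $Y_l$ is an increasing function of $\zeta$ with slope at least $ch^\alpha$. This proves \eqref{eq-anti}.

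By \eqref{eq-aN}, we can fix $b>0$ such that
\[
\chi:=\frac1{2\alpha+1}-b\Big(1+\frac2\alpha\Big)>\frac q{2+q}.
\]
Let $M=\|f_0^{(1)}\|$. With a small constant $c_1$ to be chosen, put
\[
\tau=N^{-b},\qquad\eta=N^{-\alpha/(2\alpha+1)},\qquad
n=\big\lfloor(c_1\tau^2/\eta)^{1/\alpha}\big\rfloor,\qquad
u=\Big\lfloor\frac{\tau n}{16M}\Big\rfloor\asymp N^\chi .
\]
Note that $\eta/\tau^2\to0$. Let $\cP$ partition the first coordinate into $I_1,\dots,I_n$. Since $N\eta^2=N^{1/(2\alpha+1)}$ is of larger order than both $n$ and $a_N$, Lemmas~\ref{lem-evidence} and~\ref{lem-test} show that $\{\|f-f_0\|_\cP>\eta\}$ has vanishing posterior mass. By \eqref{eq-markov} and $u/a_N\to\infty$, it remains to prove
\begin{equation}\label{eq-goal}
\Pi\Big(\max_iw_i\ge\tau,\ \|f-f_0\|_\cP\le\eta\Big)\le8\cdot2^{-u}.
\end{equation}

Condition on $K$ and $w$, choose $i$ with $w_i\ge\tau$, and condition on every marginal except $g=g_{i1}$. Define the now fixed numbers
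\[
v_l=\frac1{w_i}\Big(f_0^{(1)}(I_l)-\sum_{i'\ne i}w_{i'}g_{i'1}(I_l)\Big)_+\le\frac M{\tau n}.
\]
The event in \eqref{eq-goal} implies $\sum_l|g(I_l)-v_l|\le\eta/\tau$, so we may assume $\sum_lv_l\ge3/4$. Then at least $\tau n/(4M)$ indices satisfy $v_l\ge1/(2n)$. Fix $2u$ of these with the same parity. At least $u$ of them must satisfy $|g(I_l)-v_l|\le\eta/(\tau u)$, and hence $|\log(g(I_l)/v_l)|\le C\eta/\tau^2$.

Suppose this holds at $l_1<\dots<l_u$. The normalizing constant of $g$ cancels in ratios, so each $Y_{l_j}$ lies within $C\eta/\tau^2$ of $Y_{l_1}+\log(v_{l_j}/v_{l_1})$. Since $l_{j-1}\le l_j-2$, we can apply \eqref{eq-anti} successively for $j=2,\dots,u$. Each conditional probability is at most $C\eta n^\alpha/\tau^2\le Cc_1$, which is at most $1/8$ for small $c_1$. There are at most $4^u$ choices of the indices, and $4^u8^{-(u-1)}=8\cdot2^{-u}$. This proves \eqref{eq-goal} and part (a). \qed

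\subsection{Histogram components}\label{sec-hist}

Let $E_\ell g$ be the function obtained by averaging $g$ over each of $2^\ell$ equal bins. Define $\ell_1$ by $2^{\ell_1}\le N^{1/3}<2^{\ell_1+1}$, and put $\eps=2^{-\ell_1}$ and $\ell_0=\lceil\ell_1/2\rceil$. Then $1/\eps\le N\eps^2\le8/\eps$.

\textbf{Step 1: One component per resolution is cheap.}
Fix a true component $\psi=\prod_dg^0_d$, suppressing the index $j$. For $\ell_0<\ell\le\ell_1$, put
\[
\bar g_d=E_{\ell_0}g^0_d,\qquad\tau_\ell=\Lambda2^{-\ell},\qquad
u_{d\ell}=\bar g_d+\tau_\ell^{-1}\big(E_\ell g^0_d-E_{\ell-1}g^0_d\big).
\]
The true marginals are positive and Lipschitz. So for a large constant $\Lambda$, each $u_{d\ell}$ is a histogram density of level $\ell$, bounded above and away from zero uniformly in $\ell$ and $N$. Consider the mixture
\[
\psi^*=\Big(1-D\sum_\ell\tau_\ell\Big)\prod_d\bar g_d+\sum_{d,\ell}\tau_\ell\,u_{d\ell}\prod_{d'\ne d}\bar g_{d'}.
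\]
The sum over $\ell$ telescopes, and expanding $\psi$ around $\prod_d\bar g_d$ gives, uniformly,
\[
\psi^*=\prod_d\bar g_d+\sum_d(E_{\ell_1}g^0_d-\bar g_d)\prod_{d'\ne d}\bar g_{d'}
=\psi+O(2^{-\ell_1}+4^{-\ell_0})=\psi+O(\eps).
\]
Replacing each true component in this way produces a target mixture with $O(\log N)$ components, all of weight at least $c\eps$.

Require $K$ to equal this number of components, and each weight to be within relative error $\eps$ of its target. Require each marginal with target $\bar g_d$ to have level $\ell_0$ and relative error at most $\eps$. Require each marginal with target $u_{d\ell}$ to have level $\ell$ and relative error at most $4^{\ell-\ell_1}$. Since $\sum_\ell\tau_\ell4^{\ell-\ell_1}\le2\Lambda\eps$, these requirements give $\|f/f_0-1\|\le C\eps$. By Lemma~\ref{lem-dir}(a) and Assumptions~\ref{as-pi} and~\ref{as-hist}, the negative logarithm of their prior probability is at most
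\[
C(\log N)^{2A}+C2^{\ell_0}(\log N)^2+C\sum_{\ell\le\ell_1}2^\ell(1+\ell_1-\ell)\le C/\eps .
\]
So Lemma~\ref{lem-evidence} applies with $a_N=C/\eps$. It matters that there is no logarithmic factor.

\textbf{Step 2: A bounded number of components is more expensive.}
Fix $k$ and $t\ge1$. We show that $Z_N(K\le k)=O_P(e^{-t/\eps})$, which proves part (b). Write $\phi=f_0^{(1)}$, let $L_i$ be the level of $g_{i1}$, and put $r_i=\ell_1-L_i$.

Choose a constant integer $z\ge0$ so large that $\Pi(K\le k,\ \max_iL_i>\ell_1+z)\le Ce^{-t/\eps}$. Apply Lemma~\ref{lem-test} to the bins of level $\ell_1+z$ in the first coordinate, with tolerance a large multiple of $\eps$. When all $L_i\le\ell_1+z$, the distance in that lemma equals $\|f^{(1)}-E_{\ell_1+z}\phi\|_1$. Since $\phi$ is Lipschitz, we may therefore restrict attention to mixtures with
\begin{equation}\label{eq-close}
\|f^{(1)}-\phi\|_1\le M\eps ,
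\end{equation}
for a constant $M$ depending on $k$ and $t$.

Let $c_0,C_0,J_0$ be the constants in Lemma~\ref{lem-dir}(b) for the parameter $\beta$. Call component $i$ \emph{heavy} if
\[
w_i>C_0M\eps\exp(t2^{r_i}/c_0).
\]
A heavy component has $2^{L_i}\ge J_0$, since otherwise the right side exceeds one. Given the weights, the levels and the other marginals, \eqref{eq-close} confines $g_{i1}$ to an $L^1$ ball of radius $M\eps/w_i$. If $i$ is heavy, this has probability at most
$(C_0M\eps/w_i)^{c_02^{L_i}}\le e^{-t/\eps}$.
By \eqref{eq-markov}, it now suffices to show that \eqref{eq-close} is impossible with at most $k$ components, none of them heavy.

There is $c_2>0$ such that $\|\phi-v\|_1\ge c_22^{-\ell}$ for every $\ell\ge0$ and every $v$ that is constant on the bins of level $\ell$. Indeed,
\[
\|\phi-v\|_1\ge\|E_{\ell+1}\phi-v\|_1\ge\|E_{\ell+1}\phi-E_\ell\phi\|_1 ,
\]
and $2^\ell$ times the last term tends to $\frac14\int|\phi'|>0$ by dominated convergence. Small values of $\ell$ follow because the spaces of step functions are nested.

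Choose an integer $R_0\ge0$ with $c_22^{R_0}\ge2M$. For an integer $R\in[R_0,\ell_1]$, take $\ell=\ell_1-R$ and $v=\sum_{i:r_i\ge R}w_ig_{i1}$. Then \eqref{eq-close} gives $\sum_{i:r_i<R}w_i\ge c_22^{R-1}\eps$. As no component is heavy, some $i$ satisfies
\begin{equation}\label{eq-tower}
r_i<R\quad\text{and}\quad c_22^{R-1}/k\le C_0M\exp(t2^{r_i}/c_0).
\end{equation}
Choose integers $R_0<R_1<\dots<R_{k+1}$, not depending on $N$, with
$c_22^{R_j-1}/k>C_0M\exp(t2^{R_{j-1}}/c_0)$.
Once $\ell_1\ge R_{k+1}$, \eqref{eq-tower} places some $r_i$ in each of the $k+1$ disjoint intervals $(R_{j-1},R_j)$. This contradicts $K\le k$. \qed

\section{Extensions}\label{sec-ext}

\subsection{A slightly wrong prior scale}

Theorem~\ref{thm-main}(a) concerns truths smoother than the prior. We now take a truth of exactly the same regularity as the prior and change only its amplitude. At $s=1$ below, with $\pi$ fixed, Doob's theorem gives consistency for Lebesgue-almost every $p$.

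\begin{theorem}\label{thm-scale}
Let $D\ge3$, let $\pi$ satisfy Assumption~\ref{as-pi}, and let $P$ be the law of $e^B/\int_0^1e^B$ for standard Brownian motion $B$. Fix $k_0$, positive weights $p$ and $s\in(0,1)$. Let $g^0_{jd}\propto\exp(sB_{jd})$, where the $B_{jd}$ are independent standard Brownian motions. Then
\[
\Pi\big(K\ge\lceil s^{-2}\rceil k_0\,\big|\,X_{1:N}\big)\longrightarrow1
\]
in probability, under the joint law of the truth and the data.
\end{theorem}

\begin{proof}
Put $m=\lceil s^{-2}\rceil$ and $\theta=(sB_{jd})$, so that $f_0=f_\theta$. Let $\Omega$ be the set of $\theta$ whose entries have H\"older seminorm of order $0.495$ at most $R$. Its probability tends to one as $R\to\infty$, so we may fix a large $R$ and condition the truth on $\Omega$. By \eqref{eq-bm}, if $\vartheta$ is a fixed multiple of an entry of $\theta\in\Omega$, then
\begin{equation}\label{eq-shift}
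\Pr(\|B-\vartheta\|\le\delta)\ge\exp(-C\delta^{-2.05}),\qquad0<\delta\le1,
\end{equation}
uniformly over $\Omega$.

\emph{Step 1: The prior can imitate the law of the truth.}
Since $1/m\le s^2<1$, there is a positive probability vector $u\in\R^m$ with $\sum_iu_i^2=s^2$. Under $\Pi_*=\Pi(\cdot\mid K=mk_0)$, index the components by $(j,i)$ and define $\theta_{jd}=\sum_iu_iW_{jid}$. These functions have the same joint law as $(sB_{jd})$. Let $\delta=N^{-1/6}$, and let $E$ be the event \eqref{eq-copies} with $\xi_{jid}=W_{jid}-\theta_{jd}$. The middle condition there holds automatically.

Fix $(j,d)$ and write $W=(W_{jid})_{i\le m}$. Let $T_\perp$ be the orthogonal projection of $\R^m$ onto $u^\perp$, and let $v=\mathbf 1-u/s^2\in u^\perp$. Then $T_\perp W$ is independent of $\theta$, and
\[
(\xi_{jid})_{i\le m}=T_\perp W-v\theta_{jd}.
\]
Given $\theta$, this has the law of $T_\perp(W'-v\theta_{jd})$, with $W'$ an independent copy of $W$. So \eqref{eq-shift} at radius $\delta/\sqrt m$, together with Lemma~\ref{lem-dir}(a), gives $\Pi_*(E\mid\theta)\ge\exp(-C\delta^{-2.05})$ on $\Omega$. Define a probability measure by
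\[
d\Pi'=\frac{1_\Omega(\theta)\,1_E}{\Pi_*(\theta\in\Omega)\,\Pi_*(E\mid\theta)}\,d\Pi_* .
\]
Then $\Pi'\le\exp(N^{0.35})\,\Pi$. Under $\Pi'$, $\theta$ has the law of the truth, and $\KL(f_\theta,f)\le C\delta^4$ by Lemma~\ref{lem-average}.

Let $Q=\int f_\theta^{\otimes N}d\Pi'$, which is the actual marginal density of the data, and let $Q'=\int f^{\otimes N}d\Pi'$. Convexity gives $\KL(Q,Q')\le CN\delta^4=CN^{1/3}$. By \eqref{eq-Y}, with probability tending to one,
\[
\int f^{\otimes N}(X_{1:N})\,d\Pi\ge\exp(-2N^{0.35})\,Q(X_{1:N}).
\]
For a nonrandom set $\mathcal A_N$, the ratio of $\int_{\mathcal A_N}f^{\otimes N}(X_{1:N})\,d\Pi$ to $Q(X_{1:N})$ has mean at most $\Pi(\mathcal A_N)$. Therefore
\begin{equation}\label{eq-typical}
\Pi(\mathcal A_N)\le\exp(-cN^{0.45})\quad\Longrightarrow\quad\Pi(\mathcal A_N\mid X_{1:N})\to0\ \text{in probability}.
\end{equation}

\emph{Step 2: Posterior components look Brownian and fit the truth.}
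Fix $\eta\in(0,1)$ with $(1-\eta)/\{(1+\eta)s^2\}>m-1$. Divide $[0,1]$ into $\lfloor N^{0.45}\rfloor$ equal blocks. Divide each block into $2T$ cells of length $h$, where $T$ is a constant. Consider $k\le mk_0$ independent Brownian motions $W_i$ on one block. Let $\bar W_{il}$ be the average of $W_i$ over cell $l$, and define $\zeta_i\in\R^T$ by
\[
\zeta_{it}=(\bar W_{i,2t}-\bar W_{i,2t-1})/\sqrt{2hT/3}.
\]
These entries are independent $\mathcal N(0,1/T)$ variables. Call the block \emph{regular} if the Gram matrix of $\zeta_1,\dots,\zeta_k$ has spectrum in $[1-\eta,1+\eta]$ and each $W_i$ oscillates by at most $C_1\sqrt h$ on the block. Choose $T$ and then $C_1$ so that this has probability at least $0.9$ for every $k\le mk_0$.

Different blocks are regular independently. So at least three quarters of them are regular, except with probability $\exp(-cN^{0.45})$. By \eqref{eq-typical}, among mixtures with $K<mk_0$ we may keep only those whose paths $(W_{i1})_i$ have this property. By the Borel--Cantelli lemma, the true paths $(B_{j1})_j$ almost surely have it for all large $N$. Denote their vectors by $\zeta^0_j$.

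Now fix the truth. Almost surely its marginals are linearly independent in each coordinate, because the matrix $(e^{sB_{jd}(l/k_0)})_{j,l\le k_0}$ has a density. So there is a fixed finite partition of $[0,1]$ on which the mass vectors $y_j$ of the $g^0_{j2}$ are linearly independent, and so are the mass vectors $z_j$ of the $g^0_{j3}$. Let $\cP$ use this partition in coordinates two and three, and the cells of length $h$ in coordinate one. By \eqref{eq-shift} and Lemma~\ref{lem-dir}(a), applied with $K=k_0$, Lemma~\ref{lem-evidence} holds with $a_N=N^{0.51}$. Lemma~\ref{lem-test} then lets us keep only mixtures with
\[
\|f-f_0\|_\cP\le\eps:=N^{-0.24}=o(\sqrt h).
\]

\emph{Step 3: No mixture with $K<mk_0$ remains.}
Suppose one remains for infinitely many $N$. At least three quarters of the blocks contribute at most $8Th\eps$ each to $\|f-f_0\|_\cP$. So some block has this property and is regular for both $f$ and $f_0$. Let $x$ be its left endpoint, let $y_i',z_i'$ be the mass vectors of $g_{i2},g_{i3}$, and define the nonnegative matrices
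\[
M_i=w_ig_{i1}(x)\,y_i'z_i'^\top,\qquad M^0_j=p_jg^0_{j1}(x)\,y_jz_j^\top .
\]
The mass of $g_{i1}$ on cell $l$ of the block is $hg_{i1}(x)\{1+\bar W_{il}-W_i(x)+O(h)\}$, where $W_i=W_{i1}$. The same expansion holds for the truth with $sB_{j1}$. Comparing $f$ and $f_0$ on one cell shows that the $M_i$ are bounded and that $\sum_iM_i-\sum_jM^0_j\to0$. Subtracting the two cells in pair $t$ gives
\[
\sum_i\zeta_{it}M_i-s\sum_j\zeta^0_{jt}M^0_j=O\big((h+\eps)/\sqrt h\big)\to0 .
\]
Pass to a subsequence along which $K$ is constant and all these vectors and matrices converge. The limits satisfy
\begin{equation}\label{eq-limit}
\sum_iM_i=\sum_jM^0_j,\qquad\sum_i\zeta_i\otimes M_i=s\sum_j\zeta^0_j\otimes M^0_j .
\end{equation}
The Gram bounds persist, each $M_i$ has rank at most one, and $M_j^0$ is a positive multiple of $y_jz_j^\top$.

The $\zeta_i$ are linearly independent, so \eqref{eq-limit} puts each $M_i$ in the span of the $M^0_j$. A combination of the $M_j^0$ with $r$ nonzero coefficients has rank $r$. Hence the indices split into disjoint sets $S_1,\dots,S_{k_0}$ with $M_i=a_iM^0_j$ for $i\in S_j$. Now \eqref{eq-limit} reads $\sum_{i\in S_j}a_i=1$ and $\sum_{i\in S_j}a_i\zeta_i=s\zeta^0_j$. Thus
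\[
\frac{1-\eta}{|S_j|}\le(1-\eta)\sum_{i\in S_j}a_i^2\le s^2\|\zeta_j^0\|_2^2\le s^2(1+\eta).
\]
By the choice of $\eta$, $|S_j|\ge m$ for every $j$. This contradicts $K<mk_0$.
\end{proof}

\subsection{Mixtures as components}

Now let the sample space be $\R^D$, and let $P$ be the law of
\[
g=\int\mathcal N(\nu,\sigma^2)\,dG(\nu,\sigma),\qquad G\sim\mathrm{DP}(\lambda H),
\]
where $\lambda>0$ is fixed. Assume that the probability measure $H$ has a positive continuous density. Assume also that for each $R$ there is $C$ such that this density is at least $\exp(-C\sigma^{-C})$ on $[-R,R]\times(0,1]$. Normal--inverse-gamma base measures qualify. Write $\varphi$ for the standard normal density.

\begin{theorem}\label{thm-dp}
Let $P$ be as above, and let $\pi$ be fixed with $\pi(k)>0$ for all $k$. Let $f_0(x)=g^0(x_1)\prod_{d\ge2}\varphi(x_d)$, so that $k_0=1$. Suppose $g^0$ vanishes outside finitely many disjoint compact intervals of positive length, and is positive and Lipschitz on each. Then $\Pi(K\le k\mid X_{1:N})\to0$ in $f_0$-probability for every $k$.
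\end{theorem}

An extra component costs a power of $N$, but gains a constant factor for each Gaussian in use. So we first show that many more than $\log N$ Gaussians are needed. Let $F_0$ be the distribution function of $g^0$.

\begin{lemma}\label{lem-edge}
Let $F$ be the distribution function of $\sum_{i\le T}v_i\mathcal N(\nu_i,\sigma_i^2)$, where $v_i\ge0$ and $\sum_iv_i\le1$. If $\|F-F_0\|\le\eps$ and $\eps$ is small, then $T\ge c(\log(1/\eps))^{3/2}$.
\end{lemma}

\begin{proof}
Translate so that the leftmost interval of the support is $[0,x_0]$. Put $L=\log(1/\eps)$; we may assume $T\le L^2$. Call term $i$ \emph{large} if $v_i\ge\sqrt\eps$. Since $F(0)\le\eps$, a large term has $\nu_i/\sigma_i\ge\sqrt{L/2}$. It therefore puts mass at most $\eps^{1/16}$ outside $[\nu_i/2,2\nu_i]$. Also,
\[
v_i/2\le F(\nu_i+\sigma_i)-F(\nu_i-\sigma_i)\le C\sigma_i+2\eps ,
\]
so $v_i\le C\nu_i/\sqrt L$. Let $n(x)$ count the large terms with $\nu_i\in[x/2,4x]$. For $\eps^{1/32}\le x\le x_0/2$,
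\[
cx-2\eps\le F(2x)-F(x)\le Cn(x)\,x/\sqrt L+L^2\eps^{1/16},
\]
and hence $n(x)\ge c\sqrt L$. The points $x=9^{-j}x_0/2$ in this range give at least $cL$ disjoint intervals $[x/2,4x]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-dp}]
\emph{Step 1: Prior mass.}
For small $\sigma$, cut the support of $g^0$ into intervals $J_l$ with lengths in $[\sigma^2/2,\sigma^2]$. Put $U_l=J_l\times[\sigma,\sigma+\sigma^2]$. By Lemma~\ref{lem-dir}(c), with probability at least $\exp(-\sigma^{-C})$ we have $G(U_l)\ge g^0(J_l)/(1+2\sigma)$ for all $l$.

Two Gaussians with parameters in the same $U_l$ are $O(\sigma)$ apart in $L^1$. Also $\|g^0*\mathcal N(0,\sigma^2)-g^0\|_1=O(\sigma)$, because $g^0$ has bounded variation. So on this event $\|g-g^0\|_1\le C\sigma$. Moreover $g\ge c$ on the support of $g^0$, since the intervals $J_l$ within distance $\sigma$ of any support point carry mass at least $c\sigma$. Thus $\KL(g^0,g)\le\int(g^0/g)(g^0-g)_+\le C\sigma$. We conclude that
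\begin{equation}\label{eq-dpmass}
P\big(\KL(g^0,g)\le\eps\big)\ge\exp(-\eps^{-C})\quad\text{for small }\eps .
\end{equation}

\emph{Step 2: Many Gaussians are occupied.}
Fix $k$. Consider the posterior given $K=k$ and only the first coordinates of the data. Attach to each observation its latent component and Gaussian atom. Let $\mathcal C$ be the partition of the observations by atom, and $T=|\mathcal C|$.

By \eqref{eq-dpmass} and convexity of $\KL$, Lemma~\ref{lem-evidence} applies with $a_N=N^{1-c_3}$ for some $c_3\in(0,1)$. Apply Lemma~\ref{lem-test} with $\eps=N^{-c_3/3}$ to a partition of $\R$ into $\lceil1/\eps\rceil$ intervals of equal $g^0$-mass. It shows that the posterior concentrates on mixtures whose distribution function is within $2\eps$ of $F_0$.

Suppose component $i$ holds $n_i$ observations. By conjugacy, given the latent variables, the total mixing weight off the $T$ occupied atoms has mean
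\[
\sum_{i\le k}\frac{\gamma+n_i}{k\gamma+N}\cdot\frac\lambda{\lambda+n_i}\le\frac CN .
\]
So this weight is at most $\eps$ with posterior probability tending to one. Lemma~\ref{lem-edge} now shows that this posterior concentrates on $T\ge t_N:=c(\log N)^{3/2}$.

\emph{Step 3: One more component is preferred.}
Combine the Dirichlet--multinomial law of the labels with the Dirichlet process partition formula \citep{antoniak}. Given $K=k$, a partition $\mathcal C$ with $T$ blocks has prior probability
\[
\lambda^T\prod_{S\in\mathcal C}(|S|-1)!\ \cdot\frac{\Gamma(k\gamma)}{\Gamma(k\gamma+N)}
\sum_{\mathcal C\to\{1,\dots,k\}}\ \prod_{i\le k}\frac{\Gamma(\gamma+n_i)\Gamma(\lambda)}{\Gamma(\gamma)\Gamma(\lambda+n_i)} .
\]
The sum runs over the $k^T$ assignments of blocks to components. Each summand lies between $N^{-C}$ and $N^C$, and so does $\Gamma(k\gamma+N)/N!$. Given $\mathcal C$, the marginal likelihood of the first coordinates does not depend on $k$. Writing $m^{(1)}_k$ for their marginal likelihood given $K=k$, Step 2 yields
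\[
m^{(1)}_{k+1}\ge N^{-C}(1+1/k)^{t_N}\,m^{(1)}_k
\]
with probability tending to one.

Let $m_k$ be the marginal likelihood of the full data given $K=k$, divided by $\prod_n\prod_{d\ge2}\varphi(X_{nd})$. Its conditional mean given the first coordinates is $m_k^{(1)}$, so $m_k/m_k^{(1)}=O_P(1)$. For a lower bound, apply Lemma~\ref{lem-dir}(c) with $\eta=N^{-2}$ to the single set $\{|\nu|\le N^{-4},|\sigma-1|\le N^{-4}\}$. With prior probability at least $N^{-C}$, all marginals with $d\ge2$ are then at least $(1-1/N)\varphi$ on $[-N,N]$. Hence $m_{k+1}\ge N^{-C}m^{(1)}_{k+1}$ with probability tending to one. Altogether,
\[
\Pi(K=k\mid X_{1:N})\le\frac{\pi(k)\,m_k}{\pi(k+1)\,m_{k+1}}=O_P\big(N^C(1+1/k)^{-t_N}\big)\to0 .\qedhere
\]
\end{proof}

\subsection{A prior that does learn the number of components}

These failures can be removed by penalizing $K$-component mixtures that are nearly of lower rank. Let $D\ge2$, and enumerate the half-open intervals with rational endpoints as $I_1,I_2,\dots$. Define the operator $M(f)$ on $\ell^2$ by
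\[
M(f)_{ab}=2^{-a-b}f\big(\{x:x_1\in I_a,\ x_2\in I_b\}\big).
\]
Let $\sigma_k(f)$ be its $k$th largest singular value. With $\pi$ fixed, define
\[
d\widetilde\Pi\propto\exp\{-e^{1/\sigma_K(f)}\}\,d\Pi ,
\]
where the factor is zero if $\sigma_K(f)=0$. This prior does not depend on $N$ or on the smoothness of the truth.

\begin{theorem}\label{thm-fix}
Suppose $g^0_{1d},\dots,g^0_{k_0d}$ are linearly independent for $d=1,2$. Suppose that, for some $C$ and all small $\eps$,
\begin{equation}\label{eq-poly}
\Pi\big(K=k_0,\ \KL(f_0,f)\le\eps\big)\ge\exp(-\eps^{-C}).
\end{equation}
Then $\widetilde\Pi(K=k_0\mid X_{1:N})\to1$ in $f_0$-probability.
\end{theorem}

Condition \eqref{eq-poly} holds in each setting above. For Theorem~\ref{thm-main}(a), take $m=1$ in Step 1. For Theorem~\ref{thm-main}(b), apply Lemma~\ref{lem-dir}(a) at one level with $2^{-\ell}\asymp\eps$. For Theorem~\ref{thm-scale}, it holds almost surely by \eqref{eq-shift}. For Theorem~\ref{thm-dp}, use \eqref{eq-dpmass} for the first coordinate and Lemma~\ref{lem-dir}(c) for the others.

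\begin{proof}
The map $g\mapsto(2^{-a}g(I_a))_a$ is linear and injective. So $M(f)$ has rank at most $K$, and $M(f_0)$ has rank exactly $k_0$. For every $k$,
\[
|\sigma_k(f)-\sigma_k(f_0)|\le\Delta(f):=\sum_{a,b}|M(f)_{ab}-M(f_0)_{ab}|\le\|f-f_0\|_1 .
\]
By Pinsker's inequality, the penalty factor is bounded below on the event in \eqref{eq-poly} for small $\eps$. Thus $\widetilde\Pi$ is well defined, and Lemma~\ref{lem-evidence} applies to it with $a_N=N^{1-c}$.

Let $n=\lceil\log N\rceil$, and let $\cP$ be generated by $I_1,\dots,I_n$ in the first two coordinates. It has at most $(2n+1)^2$ cells, and $\Delta(f)\le\|f-f_0\|_\cP+2^{1-n}$. Lemma~\ref{lem-test} with $\eps=1/(2\log N)$ shows that the posterior concentrates on $\{\Delta(f)\le1/\log N\}$. On this set $K<k_0$ is impossible for large $N$. On its intersection with $\{K>k_0\}$ we have $\sigma_K(f)\le1/\log N$, so this intersection has $\widetilde\Pi$-mass at most $Ce^{-N}$. Now apply \eqref{eq-markov} and Lemma~\ref{lem-evidence}.
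\end{proof}

\section{Related work}\label{sec-related}

The closest work is \citet{ccb}, which proves divergence under a misspecified component family and raises the question studied here. For correctly specified parametric families, \citet{nobile}, \citet{guha} and \citet{miller23} prove consistency. \citet{rm} show that surplus components empty out when the Dirichlet parameter is below half the dimension of a component. One might expect the same for every $\gamma$ when that dimension is infinite, but in Theorem~\ref{thm-main}(a) no component keeps a substantial weight. \citet{mh14} and \citet{ascolani} study the number of clusters within one Dirichlet process mixture. Theorem~\ref{thm-dp} instead concerns the number of top-level components, each built from such mixtures.

For nonparametric mixtures of product densities, \citet{grv} prove a Bernstein--von Mises theorem for the weights when the number of components is known. \citet{kasahara} and \citet{kwon} estimate that number from the rank of a bivariate marginal. Theorem~\ref{thm-fix} combines their rank idea with the non-local priors of \citet{johnson}, which \citet{fuquene} developed for parametric mixtures.

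That Doob's theorem can conceal inconsistency in infinite dimensions is classical \citep{df}. Our strategy of excluding a set by comparing its prior mass with that of a KL neighborhood follows \citet{castillo} and the model-selection theory of \citet{glv}. The Gaussian small-ball tools are those of \citet{vz08}. To our knowledge, the new observation is that surplus components can improve prior concentration by an unbounded factor in the exponent, so that the posterior prefers them. Lemma~\ref{lem-edge} is an elementary relative of the approximation lower bounds of \citet{ma}, which concern Gaussian location mixtures.

\section{Discussion}

A correct likelihood and an identified number of components do not suffice for the component-count posterior to be consistent. With nonparametric components, $K$ plays two roles. It counts populations, and it also changes the effective prior on the shape of each population. In the models studied here, the second role dominates the marginal likelihood.

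Our results have limits. They are asymptotic and hold in probability. The exponent $b$ is not optimized, and we give no rate for histogram or Dirichlet process components. Theorem~\ref{thm-scale} is a lower bound on $K$, and Theorem~\ref{thm-dp} covers a particular class of truths. We do not claim that every prior with independent components fails; in particular, we have not treated Gaussian processes with a hyperprior on their scale. Finally, Theorem~\ref{thm-fix} still relies on independence within components, and we have not studied computation for its penalty. Finding a milder penalty with the same guarantee is a natural next step.

\appendix

\section{Background on prior probabilities}\label{app-background}

\paragraph{Gaussian measures.}
Let $W$ be a centered Gaussian element of a separable Banach space, with reproducing kernel Hilbert space $\HH$. For $\theta\in\HH$ and a symmetric Borel set $S$, the Cameron--Martin formula and Jensen's inequality give
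\begin{equation}\label{eq-cm}
\Pr(W-\theta\in S)\ge e^{-\|\theta\|_\HH^2/2}\Pr(W\in S).
\end{equation}
For closed symmetric convex sets $S_1,S_2$, the Gaussian correlation inequality \citep{royen} states that
\begin{equation}\label{eq-gci}
\Pr(W\in S_1\cap S_2)\ge\Pr(W\in S_1)\Pr(W\in S_2).
\end{equation}
It passes from $\R^n$ to the present setting by finite-dimensional approximation.

\paragraph{Dirichlet laws.}

\begin{lemma}\label{lem-dir}
Let $q\sim\mathrm{Dirichlet}_J(\beta,\dots,\beta)$ and $0<\eta\le1$. The constants below depend only on $\beta$ or $\lambda$.
\begin{enumerate}
\item[(a)] For a positive probability vector $v$,
$\Pr(\max_l|q_l/v_l-1|\le\eta)\ge(c\eta)^J\prod_l(Jv_l)^\beta$.
\item[(b)] There are $c_0>0$, $C_0\ge1$ and $J_0$ such that, for even $J\ge J_0$ and all $v\in\R^J$,
$\Pr(\sum_l|q_l-v_l|\le\eta)\le(C_0\eta)^{c_0J}$.
\item[(c)] If $G\sim\mathrm{DP}(\lambda H)$, the sets $U_1,\dots,U_n$ are disjoint, and $v$ is a positive probability vector, then
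\[
\Pr\big(G(U_l)\ge v_l/(1+2\eta)\text{ for all }l\big)\ge c\eta^\lambda\prod_l\big(c\eta v_l^\lambda H(U_l)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $Y\sim\mathrm{Gamma}(a,1)$ and $y>0$, bounding the density gives
\begin{equation}\label{eq-gamma}
\Pr\big(y\le Y\le(1+\eta)y\big)\ge\frac{\eta y^ae^{-2y}}{2\Gamma(a)} .
\end{equation}
Write $q_l=Y_l/S$, where the $Y_l$ are independent $\mathrm{Gamma}(\beta,1)$ variables and $S=\sum_lY_l$ is independent of $q$. For (a), apply \eqref{eq-gamma} to each $Y_l$ with $y=Jv_l$.

For (b), intersect the event with the independent event $J\beta\le S\le(1+\eta)J\beta$, which has probability at least $\eta c^J$ by \eqref{eq-gamma}. On the intersection, $\sum_l|Y_l-J\beta v_l|\le2J\beta\eta$. So at least $J/2$ of the $Y_l$ lie within $4\beta\eta$ of $J\beta v_l$. Each does so with probability at most $C\eta^{\beta'}$, where $\beta'=\min(\beta,1)$. The probability in (b) is therefore at most $C^J\eta^{\beta'J/2-1}$. Take $J_0=4/\beta'$ and $c_0=\beta'/4$.

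For (c), write $G$ as a normalized gamma process. Require its mass on each $U_l$ to lie in $[v_l,(1+\eta)v_l]$ and its remaining mass to be at most $\eta$. These events are independent, and the last has probability at least $c\eta^\lambda$. For the others, use \eqref{eq-gamma} and $1/\Gamma(a)\ge ca$ for $0<a\le\lambda$.
\end{proof}

\section{Proof of Proposition~\ref{prop-examples}}\label{app-examples}

For Brownian motion, (i) holds with $\alpha=1/2$, $V=0$ and $\kappa=1$, and (ii) is the classical small-ball estimate. The norm is $\|\theta\|_\HH^2=\int(\theta')^2$ on functions vanishing at zero. Suppose $\vartheta(0)=0$ and $\vartheta$ is H\"older of order $r\le1$. Piecewise linear interpolation at mesh of order $\eps^{1/r}$ gives $\theta\in\HH$ with $\|\theta-\vartheta\|\le\eps$ and $\|\theta\|^2_\HH\le C\eps^{-(2-2r)/r}$. For $r>1/2$ the exponent is below $2=1/\alpha$, which proves (iii). For $r\le1/2$, the same approximation and \eqref{eq-cm} give
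\begin{equation}\label{eq-bm}
\Pr(\|B-\vartheta\|\le\delta)\ge\exp\big(-C\delta^{-(2-2r)/r}\big),\qquad0<\delta\le1,
\end{equation}
where $C$ depends only on $r$ and a bound on the H\"older seminorm.

The released Riemann--Liouville process is $\int_0^x(x-t)^{\alpha-1/2}dB(t)$ plus an independent polynomial of degree $n=\lfloor\alpha\rfloor+1$ with i.i.d.\ standard normal coefficients. Condition (i) is immediate. The integral satisfies the bound in (ii) by \citet{lilinde}, and the polynomial contributes only a power of $\eps$. Let $\mathcal I^a$ denote fractional integration of order $a$. The space $\HH$ contains the polynomials of degree $n$ and $\mathcal I^{\alpha+1/2}L^2$. A smooth function $\vartheta$ minus its Taylor polynomial of degree $n$ at zero equals $\mathcal I^{\alpha+1/2}(\mathcal I^{n+1/2-\alpha}\vartheta^{(n+1)})$. So $\vartheta\in\HH$, and (iii) holds with $\rho=0$.

The Mat\'ern process has spectral density proportional to $(1+\omega^2)^{-\alpha-1/2}$. It is therefore a constant multiple of $\int_{-\infty}^x(x-t)^{\alpha-1/2}e^{-(x-t)}dB(t)$ in law, which gives (i). The bound in (ii) is proved by \citet{vz11}. The space $\HH$ consists of the restrictions to $[0,1]$ of Sobolev functions of order $\alpha+1/2$, so (iii) again holds with $\rho=0$. \qed

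\end{document}
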